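\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defin}{Definition}

\newcommand{\bmtx}{\begin{bmatrix}}
\newcommand{\emtx}{\end{bmatrix}}
\newcommand{\bsmtx}{\left[ \begin{smallmatrix}}
\newcommand{\esmtx}{\end{smallmatrix} \right]}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bD}{\mathbf{\Delta}}

\begin{document}

\title{A Projection Proof of the Robust Regret Theorem, with a
  Boundary Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  This paper gives a short proof of Liu and Seiler's reduction of
  robust regret to robust $H_\infty$ performance. The plant,
  controller and unstructured uncertainty are finite-dimensional,
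  discrete-time, linear time-invariant systems. The nominal plant is
  assumed to be stabilizable and to satisfy the usual rank condition
  on the unit circle. The regret bound is assumed to dominate a
  positive multiple of the disturbance energy. The original hypotheses
  imply all three assumptions. The spectral factor of the regret
  bound, with as many states as the plant, is read off from one
  orthogonal complement in the space of plant trajectories. The proof
  needs no Riccati equation, factorization theorem or structured
  singular value theorem. The equivalence holds when the regret
  inequality has a positive margin. An example shows that the original
  statement, which asks for no margin, fails on the boundary. An exact
  frequency condition is also given for regret without a margin.
\end{abstract}

% -----------------------------------------------------------
\section{Introduction}
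\label{sec:intro}

This paper revisits regret-based control of uncertain, discrete-time,
linear time-invariant (LTI) systems. A causal controller is compared
with a baseline that sees the whole disturbance in advance. Liu and
Seiler~\cite{liu24} require the comparison to hold for every model in
an uncertainty set, with the baseline computed on the nominal model.
Their main result turns this requirement into a robust $H_\infty$
condition and then into a scaled singular value test (Theorems 3 and 4
of~\cite{liu24}).\footnote{Statements and numbering refer to the arXiv
  version of~\cite{liu24}.} Both conditions involve a spectral factor
$F$ of the regret bound. This factor is stable, has a stable inverse,
and has the same state dimension $n_x$ as the plant.

Most of the work lies in producing $F$, and two earlier routes are
relevant. The first starts from the operator formula for the
non-causal cost in~\cite{hassibi99} and performs two factorizations,
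one in each direction of time. Goel and Hassibi use this route on a
finite horizon~\cite{goel20}; see also~\cite{goel23}. Sabag, Lale and
Hassibi~\cite{sabag22} factor the infinite-horizon cost with two
Riccati equations of order $n_x$, for positive definite weights
without a cross term. This is the most economical earlier derivation
that we know. The second route, in~\cite{liu24}, allows a general
quadratic cost. It builds the non-causal controller, factors a closed
loop with $2n_x$ states, and shows that half of the states can be
discarded. Four Riccati equations appear along the way. Later
work~\cite{liu25,liu26} relies on this construction.

The contribution of this paper is a direct construction of $F^{-1}$.
We treat the control and the disturbance together and use the cost as
an inner product on plant trajectories. Among the trajectories whose
disturbance vanishes before time $0$, take the orthogonal complement
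of those whose disturbance vanishes before time $1$. The disturbances
in an orthonormal basis of this complement form the impulse response
of $F^{-1}$ (Section~\ref{sec:factor}). Truncating a trajectory at a
zero of its state shows that $n_x$ states suffice. No formula for the
baseline is needed, and there is no Riccati solution to find or
factorization identity to verify. The two robust conditions follow in
Section~\ref{sec:robregret}. There, an elementary lemma on quadratic
forms replaces the structured singular value
theorems~\cite{packard93} invoked in~\cite{liu24}.

The tools are classical. Obtaining a spectral factor from such an
orthogonal complement is the Wold, or wandering subspace,
method~\cite{halmos61,dritschel09}. Joining trajectories at a common
state is the state property of Willems~\cite{willems91}. Related
constructions occur in stochastic realization~\cite{lindquist15} and
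in isometric representations of $\ell_2$ trajectories~\cite{roorda95}.
The lemma on quadratic forms is a version of the
S-lemma~\cite{polik07}, whose link with scalings is well known, and we
prove it by Yuan's connectedness argument~\cite{yuan90}. What we add
is the use of trajectory spaces in which only the disturbance is
constrained in time. A single decomposition then carries out both the
non-causal optimization and the factorization.

One correction to the statement in~\cite{liu24} is unavoidable. A
strict inequality for each nonzero disturbance does not force a strict
bound on the $H_\infty$ norm. For this reason the ``only if'' parts of
its Theorems 3 and 4 are false as printed
(Section~\ref{sec:example}). We prove the ``if'' parts as printed and
the ``only if'' parts with an arbitrarily small margin. We also
characterize the printed definition exactly. The correction does not
change the infimal regret levels.

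% -----------------------------------------------------------
\section{Nominal Regret Bound}
\label{sec:nomregret}

\subsection{Notation}

The Euclidean norm is written $|\cdot|$ and the largest singular value
is written $\bar\sigma$. The space $\ell_2$ consists of real,
square-summable sequences indexed by $\Z$, with inner product
$\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|_2$. The Fourier
transform of $x\in\ell_2$ is
$\tilde x(\theta)=\sum_t x_t e^{-j\theta t}$. The unit delay is
$(\tau x)_t:=x_{t-1}$.

A \emph{system} is a causal, finite-dimensional LTI state-space model
with real matrices. It is \emph{stable} if its state matrix is Schur,
i.e.\ the powers of that matrix tend to zero. We use three textbook
facts: the projection theorem, Parseval's theorem, and the equality of
the $\ell_2$ gain of a stable system $G$ with
$\|G\|_\infty:=\max_\theta\bar\sigma(G(e^{j\theta}))$.

\subsection{Problem Formulation}

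The nominal plant has state $x_t\in\R^{n_x}$, disturbance
$d_t\in\R^{n_d}$, control $u_t\in\R^{n_u}$ and error
$e_t\in\R^{n_e}$:
\begin{align}
  \label{eq:plant}
  x_{t+1}=Ax_t+B_dd_t+B_uu_t, \qquad e_t=C_ex_t+D_{eu}u_t .
\end{align}
A \emph{trajectory} is a solution $q=(x,u,d)\in\ell_2$ of the state
equation. The trajectories form a closed subspace $\cB$ of $\ell_2$.
The optimal non-causal cost, and the regret bound for given
$\gamma_d,\gamma_J\ge0$, are
\begin{align}
  \label{eq:Jo}
  J^o(d)&:=\inf_{x,u}\{\,\|e\|_2^2 \,:\, (x,u,d)\in\cB\,\}, \\
  \label{eq:rho}
  \rho(d)&:=\gamma_d^2\,\|d\|_2^2+\gamma_J^2\,J^o(d).
\end{align}
The cost $J^o(d)$ is denoted $J(K^o,d,0)$ in~\cite{liu24}.
Appendix~\ref{app:K0} checks that the explicit controller $K^o$ given
there attains \eqref{eq:Jo}. That check serves only to match the two
definitions.

We make the following assumptions.
\begin{itemize}
\item[(A1)] The pair $(A,B_u)$ is stabilizable.
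\item[(A2)] The matrix
  $\bsmtx A-e^{j\theta}I & B_u\\ C_e & D_{eu}\esmtx$ is injective for
  every $\theta\in[0,2\pi]$.
\item[(A3)] There is $c>0$ such that $\rho(d)\ge c\|d\|_2^2$ for all
  $d\in\ell_2$.
\end{itemize}
By (A1), every $d\in\ell_2$ is the disturbance of some trajectory:
apply any stabilizing state feedback. Assumption (A3) is automatic if
$\gamma_d>0$. It is also necessary for $\rho$ to have a factor with a
stable inverse. Thus, under (A1) and (A2), the competitive ratio case
$\gamma_d=0$ is covered whenever such a factor exists.

For comparison, Lemma 2 of~\cite{liu24} assumes (A1), (A2) and
$\gamma_d>0$. It further requires $D_{eu}^\top D_{eu}\succ0$, a
nonsingularity condition on the dynamics, and a second stabilizability
condition that involves a Riccati solution. These last three
conditions are not needed here.

\subsection{Spectral Factorization}
\label{sec:factor}

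The next lemma is the main step of the paper.

\begin{lemma}
  \label{lem:factor}
  Assume (A1)--(A3). There is an $n_d\times n_d$ system $F$ such that
  $F$ and $F^{-1}$ are stable systems with $n_x$ states and
  \begin{align}
    \label{eq:factor}
    \rho(d)=\|Fd\|_2^2 \qquad \forall d\in\ell_2 .
  \end{align}
\end{lemma}
\begin{proof}
  If $\gamma_J=0$ then $\gamma_d>0$ by (A3), and we take
  $F=\gamma_dI$ with all other state-space matrices equal to zero.
  Assume $\gamma_J>0$ and equip $\cB$ with
  \begin{align*}
    \langle q,q'\rangle_\cB:=\gamma_d^2\langle d,d'\rangle
    +\gamma_J^2\langle e,e'\rangle .
  \end{align*}
  Then $\rho(d)$ is the infimum of $\|q\|_\cB^2$ over the trajectories
  with disturbance $d$. We have $\|q\|_\cB\ge\gamma_J\|e\|_2$ and, by
  (A3), $\|q\|_\cB\ge\sqrt c\,\|d\|_2$. Moreover,
  \begin{align*}
    \bmtx A-e^{j\theta}I & B_u\\ C_e & D_{eu}\emtx
    \bmtx \tilde x\\ \tilde u\emtx
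    =\bmtx -B_d\tilde d\\ \tilde e\emtx .
  \end{align*}
  By (A2) and compactness, this matrix is bounded below uniformly in
  $\theta$. Hence $\|x\|_2$ and $\|u\|_2$ are also at most a constant
  times $\|q\|_\cB$. So $\|\cdot\|_\cB$ is equivalent to the $\ell_2$
  norm, and $\cB$ is a Hilbert space on which $\tau$ is unitary.
  Orthogonality of trajectories refers to this inner product.

  For $k\in\Z$, define the closed subspaces
  \begin{align*}
    \cB_k:=\{q\in\cB \,:\, d_t=0 \mbox{ for all } t<k\},
    \qquad \cW_k:=\cB_k\cap\cB_{k+1}^\perp .
  \end{align*}
  Only $d$ is constrained, so the control may act before the
  disturbance arrives. The map $q\mapsto d_0$ takes $\cB_0$ onto
  $\R^{n_d}$ and has kernel $\cB_1$. It is therefore a bijection from
  $\cW_0$ to $\R^{n_d}$. Fix an orthonormal basis
  $g^1,\ldots,g^{n_d}$ of $\cW_0$. The spaces $\cB_k=\tau^k\cB_0$ are
  nested, so the spaces $\cW_k=\tau^k\cW_0$ are mutually orthogonal.
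  Thus the whole family $\{\tau^kg^i\}$ is orthonormal.

  Let $G$ be the causal convolution whose impulse response has the
  disturbance of $g^i$ as its $i$th column. Its feedthrough $D_G$ is
  invertible by the bijection above. We show in three steps that
  $F:=G^{-1}$ has the required properties.

  \vspace{0.1in}\noindent
  \emph{Step 1: $G$ is a stable system with $n_x$ states.}
  Suppose that $q\in\cB_1^\perp$ has $x_1=0$. Let $q^+$ equal $q$ for
  $t\ge1$ and zero for $t\le0$. Since $x_1=0$, this is again a
  trajectory, and it lies in $\cB_1$. Hence
  \begin{align*}
    0=\langle q,q^+\rangle_\cB=\|q^+\|_\cB^2 ,
  \end{align*}
  and $q_t=0$ for all $t\ge1$. By linearity, $x_1$ determines
  $(x_2,d_1)$ for every $q\in\cB_1^\perp$. Write $x_2=A_Gx_1$ and
  $d_1=C_Gx_1$. This defines $A_G$ and $C_G$ on the subspace
  $\cX:=\{x_1: q\in\cB_1^\perp\}$ of $\R^{n_x}$, and we extend both by
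  zero on $\cX^\perp$. Since
  $\tau^{-1}\cB_1^\perp=\cB_0^\perp\subset\cB_1^\perp$, the same
  relations hold at all later times:
  \begin{align}
    \label{eq:tail}
    x_{t+1}=A_Gx_t,\quad d_t=C_Gx_t
    \qquad \forall t\ge1,\ \forall q\in\cB_1^\perp .
  \end{align}
  Every trajectory has $x_t\to0$. So $A_G^t\to0$ on $\cX$ as well as
  on $\cX^\perp$, and $A_G$ is Schur. Let the $i$th column of $B_G$ be
  the state of $g^i$ at time $1$. Applying \eqref{eq:tail} to each
  $g^i$ shows that $(A_G,B_G,C_G,D_G)$ realizes $G$.

  \vspace{0.1in}\noindent
  \emph{Step 2: $\rho(G\hat d)=\|\hat d\|_2^2$ for all
    $\hat d\in\ell_2$.}
  The trajectory
  \begin{align}
    \label{eq:expansion}
    q:=\sum_{k\in\Z}\sum_{i=1}^{n_d}\hat d_{k,i}\,\tau^kg^i
  \end{align}
  has disturbance $G\hat d$ and norm $\|q\|_\cB=\|\hat d\|_2$. Any
  other trajectory with this disturbance is $q+r$, where $r$ has zero
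  disturbance. Such an $r$ lies in every $\cB_{k+1}$, so it is
  orthogonal to every $\cW_k$ and hence to $q$. Thus $q$ has the least
  norm, which proves the claim.

  \vspace{0.1in}\noindent
  \emph{Step 3: $G^{-1}$ is stable.}
  Let $d\in\ell_2$ vanish for $t<0$, and take a trajectory in $\cB_0$
  with this disturbance. Subtract its projection onto
  $\bigoplus_{k\ge0}\cW_k$. The remainder lies in $\cB_0$ and is
  orthogonal to $\cW_0$, so it lies in $\cB_1$. By induction it lies
  in every $\cB_k$, so its disturbance is zero. The projection has the
  form \eqref{eq:expansion}. Hence $d=G\hat d$ for some
  $\hat d\in\ell_2$ that vanishes for $t<0$.

  Now fix $\xi_0\in\R^{n_x}$ and apply this to $d_t=-C_GA_G^t\xi_0$,
  $t\ge0$. Run $G$ from the initial state $\xi_0$ with the resulting
  input $\hat d$. The free and forced responses cancel, so
  $C_G\xi_t+D_G\hat d_t=0$ for $t\ge0$. The state therefore obeys
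  \begin{align*}
    \xi_{t+1}=A_F\,\xi_t,\qquad A_F:=A_G-B_GD_G^{-1}C_G .
  \end{align*}
  Also $\xi_t\to0$, because $A_G$ is Schur and $\hat d\in\ell_2$.
  Since $\xi_0$ was arbitrary, $A_F$ is Schur. Thus $F=G^{-1}$ has the
  stable realization $(A_F,\,B_GD_G^{-1},\,-D_G^{-1}C_G,\,D_G^{-1})$.
  Taking $\hat d=Fd$ in Step 2 gives \eqref{eq:factor}.
\end{proof}

% -----------------------------------------------------------
\section{Robust Regret}
\label{sec:robregret}

\subsection{Problem Formulation}

The uncertain plant $P$ of~\cite{liu24} adds a measurement $y$ and
uncertainty channels $w_t\in\R^{n_w}$, $v_t\in\R^{n_v}$ to
\eqref{eq:plant}:
\begin{align}
  \label{eq:Punc}
  \bmtx x_{t+1}\\ v_t\\ e_t\\ y_t\emtx=
  \bmtx A & B_w & B_d & B_u\\
  C_v & D_{vw} & D_{vd} & D_{vu}\\
  C_e & 0 & 0 & D_{eu}\\
  C_y & D_{yw} & D_{yd} & 0\emtx
  \bmtx x_t\\ w_t\\ d_t\\ u_t\emtx .
\end{align}
A controller is a system $K$ from $y$ to $u$. Connecting it to $P$
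gives the system $F_L(P,K)$ from $(w,d)$ to $(v,e)$. The set $\bD$
contains all stable $n_w\times n_v$ systems $\Delta$, of any order,
with $\|\Delta\|_\infty\le1$. Setting $w=\Delta v$ gives the closed
loop $CL(P,K,\Delta)$ from $d$ to $e$. It is \emph{well-posed} if the
loop equations determine $(v_t,w_t)$ uniquely from $d_t$ and the
states at time $t$. Stability refers to the state of the whole
interconnection. The cost of a stable loop is
$J(K,d,\Delta):=\|e\|_2^2$.

\begin{defin}
  \label{def:regret}
  Suppose that $CL(P,K,\Delta)$ is well-posed and stable for every
  $\Delta\in\bD$. Then $K$ \emph{achieves robust
    $(\gamma_d,\gamma_J)$-regret} if
  \begin{align}
    \label{eq:regret}
    J(K,d,\Delta)<\rho(d)
    \qquad\forall d\in\ell_2\setminus\{0\},\ \forall\Delta\in\bD .
  \end{align}
  It does so \emph{with a margin} if, in addition, each
  $\Delta\in\bD$ admits an $\epsilon>0$ such that
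  $J(K,d,\Delta)\le(1-\epsilon)\rho(d)$ for all $d\in\ell_2$.
\end{defin}

The first notion is Definition 2 of~\cite{liu24}. If it holds at
$(\gamma_d,\gamma_J)$ then it holds with a margin at
$(\kappa\gamma_d,\kappa\gamma_J)$ for every $\kappa>1$. The two
notions therefore give the same infimal level along each ray in the
$(\gamma_d,\gamma_J)$ plane.

\subsection{Robust Performance Conditions}

Let $F$ be the factor from Lemma~\ref{lem:factor} and define
\begin{align*}
  M:=F_L(P,K)\bmtx I_{n_w} & 0\\ 0 & F^{-1}\emtx,
  \qquad T_\Delta:=CL(P,K,\Delta)\,F^{-1}.
\end{align*}
Then $T_\Delta$ is obtained from $M$ by setting $w=\Delta v$. The
first theorem corresponds to Theorem 3 of~\cite{liu24}.

\begin{thm}
  \label{thm:hinf}
  Assume (A1)--(A3) and let $K$ be a finite-dimensional LTI
  controller.
  \begin{enumerate}
  \item $K$ achieves robust $(\gamma_d,\gamma_J)$-regret with a margin
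    if and only if, for every $\Delta\in\bD$, the loop $T_\Delta$ is
    well-posed and stable and $\|T_\Delta\|_\infty<1$.
  \item $K$ achieves robust $(\gamma_d,\gamma_J)$-regret if and only
    if, for every $\Delta\in\bD$, the loop $T_\Delta$ is well-posed
    and stable and $\bar\sigma(T_\Delta(e^{j\theta}))<1$ for all but
    finitely many $\theta\in[0,2\pi]$.
  \end{enumerate}
\end{thm}
\begin{proof}
  The stable system $F^{-1}$ lies outside the feedback loop, so it
  affects neither well-posedness nor stability. The substitution
  $\hat d=Fd$ is a bijection of $\ell_2$ under which
  \begin{align*}
    J(K,d,\Delta)=\|T_\Delta\hat d\|_2^2,\qquad
    \rho(d)=\|\hat d\|_2^2 .
  \end{align*}
  This proves Statement 1. By Parseval's theorem it also proves the
  ``if'' part of Statement 2.

  Conversely, \eqref{eq:regret} gives $\|T_\Delta\|_\infty\le1$. So
  the real rational matrix
  $\Psi(z):=I-T_\Delta(1/z)^\top T_\Delta(z)$ is positive semidefinite
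  on the unit circle. Suppose $\det\Psi$ vanishes identically. Then
  $\Psi$ has a nonzero real rational null vector, which we may take to
  be polynomial by clearing denominators. This vector is the transform
  of a finitely supported $\hat d\ne0$ with
  $\|T_\Delta\hat d\|_2=\|\hat d\|_2$, contrary to \eqref{eq:regret}.
  Hence $\det\Psi$ has finitely many zeros, and $\Psi\succ0$ on the
  rest of the circle.
\end{proof}

The second theorem removes $\Delta$ from the condition and corresponds
to Theorem 4 of~\cite{liu24}. It uses three elementary lemmas that are
proved in Appendix~\ref{app:RP}.

\begin{thm}
  \label{thm:scaled}
  Assume (A1)--(A3). A finite-dimensional LTI controller $K$ achieves
  robust $(\gamma_d,\gamma_J)$-regret with a margin if and only if $M$
  is stable and there is a function $D:[0,2\pi]\to(0,\infty)$ such
  that, for every $\theta$,
  \begin{align}
    \label{eq:scaled}
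    \bar\sigma\left(\bsmtx D(\theta)I_{n_v} & 0\\ 0 & I_{n_e}\esmtx
    M(e^{j\theta})
    \bsmtx D(\theta)^{-1}I_{n_w} & 0\\ 0 & I_{n_d}\esmtx\right)<1 .
  \end{align}
\end{thm}
\begin{proof}
  Fix $z_0=e^{j\theta}$. For a complex vector $\zeta=(w,\hat d)$, put
  $(v,e):=M(z_0)\zeta$ and define the Hermitian forms
  \begin{align*}
    f(\zeta):=|v|^2-|w|^2,\qquad h(\zeta):=|e|^2-|\hat d|^2 .
  \end{align*}
  Inequality \eqref{eq:scaled} says that $D(\theta)^2f+h$ is negative
  definite. We compare it with the condition in Statement 1 of
  Theorem~\ref{thm:hinf}.

  \vspace{0.1in}\noindent
  \emph{Sufficiency:} Taking $\hat d=0$ at each frequency shows that
  the block $M_{11}$ from $w$ to $v$ has $\|M_{11}\|_\infty<1$. By
  Lemma~\ref{lem:smallgain}, $T_\Delta$ is well-posed and stable for
  each $\Delta\in\bD$. The closed-loop frequency response to any
  $\hat d\ne0$ satisfies $w=\Delta(z_0)v$. Thus $f\ge0$, and so $h<0$.
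  This gives $\bar\sigma(T_\Delta(z_0))<1$ at every point of the
  circle, i.e.\ $\|T_\Delta\|_\infty<1$.

  \vspace{0.1in}\noindent
  \emph{Necessity:} Taking $\Delta=0$ shows that $M$ is stable.
  Suppose that no scaling exists at some $z_0$. Then $sf+(1-s)h$ is
  not negative definite for any $s\in(0,1)$. The same holds at $s=0$
  and $s=1$ because negative definiteness is an open condition.
  Lemma~\ref{lem:yuan} gives $\zeta\ne0$ with
  \begin{align*}
    |w|\le|v| \quad\mbox{and}\quad |\hat d|\le|e| .
  \end{align*}
  If $z_0=\pm1$ then $M(z_0)$ is real, and the real case of that lemma
  gives a real $\zeta$. By Lemma~\ref{lem:interp}, some $\Delta\in\bD$
  has $\Delta(z_0)v=w$. The signals $z_0^t\,(w,\hat d,v,e)$, together
  with the corresponding steady states of $M$ and $\Delta$, then solve
  the closed-loop equations. A well-posed, stable loop has only one
  solution bounded on $\Z$ for a given bounded input. Hence
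  $e=T_\Delta(z_0)\hat d$. Also $\hat d\ne0$, since $\hat d=0$ would
  force $w=0$. Therefore $\|T_\Delta\|_\infty\ge1$, which contradicts
  Theorem~\ref{thm:hinf}.
\end{proof}

% -----------------------------------------------------------
\section{Example}
\label{sec:example}

This section shows that the margin cannot be dropped from Statement 1
of Theorem~\ref{thm:hinf} or from Theorem~\ref{thm:scaled}. Consider
the scalar plant
\begin{align*}
  x_{t+1}=\tfrac12x_t+w_t+d_t+u_t,\qquad v_t=d_t,\qquad
  e_t=\bsmtx x_t\\ u_t\esmtx,\qquad y_t=x_t,
\end{align*}
with $K=0$, $\gamma_J=1$ and $\gamma_d^2=76/5$. Assumptions (A1)--(A3)
hold. The additional hypotheses of~\cite{liu24} hold as well: the cost
has unit weights and no cross term, $A$ and $B_d$ are nonzero, and the
scalar Riccati solution is at least $1$. The loop is well-posed and
stable for every $\Delta\in\bD$ because $v$ does not depend on $w$.

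Put $m(\theta):=|e^{j\theta}-\tfrac12|^2$. Then $m\ge\tfrac14$, with
equality only when $e^{j\theta}=1$. The least value of
$|\tilde x|^2+|\tilde u|^2$ subject to
$(e^{j\theta}-\tfrac12)\tilde x-\tilde u=\tilde d$ is
$|\tilde d|^2/(1+m)$. Hence every factor satisfying \eqref{eq:factor}
has
\begin{align*}
  |F(e^{j\theta})|^2=\frac{76}{5}+\frac{1}{1+m}.
\end{align*}
The squared gain of $CL(P,0,\Delta)$ is
$|1+\Delta(e^{j\theta})|^2/m\le4/m$. Moreover,
\begin{align*}
  \frac4m-\frac1{1+m}=\frac3m+\frac1{m(1+m)}\le\frac{76}{5},
\end{align*}
with equality only when $e^{j\theta}=1$. By Statement 2 of
Theorem~\ref{thm:hinf}, $K$ achieves robust regret as defined
in~\cite{liu24}. However, $\Delta=1$ gives
$\bar\sigma(T_\Delta(1))=1$. The strict $H_\infty$ condition fails,
and by Theorems~\ref{thm:hinf} and~\ref{thm:scaled} so does the scaled
condition \eqref{eq:scaled}.

% -----------------------------------------------------------
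\section{Conclusions}

Under (A1)--(A3), robust regret with a margin is equivalent to a
robust $H_\infty$ condition and to a scaled singular value test. The
weight in both conditions comes from one orthogonal complement in the
space of plant trajectories, and it inherits its state from the plant.
Without a margin, each weighted closed loop may reach unit gain at
finitely many frequencies. The simplification concerns the proof only.
Riccati equations remain a convenient way to compute the weight, and
the search for a controller by DK-iteration in~\cite{liu24} is
unchanged.

% -----------------------------------------------------------
\begin{thebibliography}{99}

\bibitem{liu24} J.~Liu and P.~Seiler, ``Robust regret optimal
  control,'' \emph{Int. J. Robust and Nonlinear Control}, vol.~34,
  no.~7, pp.~4532--4553, 2024. arXiv:2307.14297.

\bibitem{hassibi99} B.~Hassibi, A.~H. Sayed, and T.~Kailath,
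  \emph{Indefinite-Quadratic Estimation and Control}. SIAM, 1999.

\bibitem{goel20} G.~Goel and B.~Hassibi, ``Regret-optimal control in
  dynamic environments,'' arXiv:2010.10473, 2020.

\bibitem{goel23} G.~Goel and B.~Hassibi, ``Competitive control,''
  \emph{IEEE Trans. Automatic Control}, vol.~68, no.~9,
  pp.~5162--5173, 2023. arXiv:2107.13657.

\bibitem{sabag22} O.~Sabag, S.~Lale, and B.~Hassibi, ``Optimal
  competitive-ratio control,'' arXiv:2206.01782, 2022.

\bibitem{liu25} J.~Liu and P.~Seiler, ``Robust regret control with
  uncertainty-dependent baseline,'' arXiv:2510.21415, 2025.

\bibitem{liu26} J.~Liu and P.~Seiler, ``Regret of $H_\infty$ preview
  controllers,'' arXiv:2602.01420, 2026.

\bibitem{packard93} A.~Packard and J.~Doyle, ``The complex structured
  singular value,'' \emph{Automatica}, vol.~29, no.~1, pp.~71--109,
  1993.

\bibitem{halmos61} P.~R. Halmos, ``Shifts on Hilbert spaces,''
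  \emph{J. Reine Angew. Math.}, vol.~208, pp.~102--112, 1961.

\bibitem{dritschel09} M.~A. Dritschel and J.~Rovnyak, ``The operator
  Fej\'er-Riesz theorem,'' arXiv:0903.3639, 2009.

\bibitem{willems91} J.~C. Willems, ``Paradigms and puzzles in the
  theory of dynamical systems,'' \emph{IEEE Trans. Automatic Control},
  vol.~36, no.~3, pp.~259--294, 1991.

\bibitem{lindquist15} A.~Lindquist and G.~Picci, \emph{Linear
    Stochastic Systems: A Geometric Approach to Modeling, Estimation
    and Identification}. Springer, 2015.

\bibitem{roorda95} B.~Roorda and C.~Heij, ``Global total least squares
  modeling of multivariable time series,'' \emph{IEEE Trans. Automatic
    Control}, vol.~40, no.~1, pp.~50--63, 1995.

\bibitem{polik07} I.~P\'olik and T.~Terlaky, ``A survey of the
  S-lemma,'' \emph{SIAM Review}, vol.~49, no.~3, pp.~371--418, 2007.

\bibitem{yuan90} Y.~Yuan, ``On a subproblem of trust region algorithms
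  for constrained optimization,'' \emph{Mathematical Programming},
  vol.~47, pp.~53--63, 1990.

\bibitem{zames66} G.~Zames, ``On the input-output stability of
  time-varying nonlinear feedback systems, Part I,'' \emph{IEEE Trans.
    Automatic Control}, vol.~11, no.~2, pp.~228--238, 1966.

\bibitem{zhou96} K.~Zhou, J.~Doyle, and K.~Glover, \emph{Robust and
    Optimal Control}. Prentice-Hall, 1996.

\end{thebibliography}

% -----------------------------------------------------------
\appendix

\subsection{Robust Performance}
\label{app:RP}

This appendix proves the three known facts used in
Theorem~\ref{thm:scaled}. The first is the sufficient half of the
small gain theorem~\cite{zames66}.

\begin{lemma}
  \label{lem:smallgain}
  Let $M$ be stable with $\|M_{11}\|_\infty<1$, and let
  $\Delta\in\bD$. Then the loop formed by setting $w=\Delta v$ is
  well-posed and stable.
\end{lemma}
\begin{proof}
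  Let $\alpha:=\|M_{11}\Delta\|_\infty<1$. The feedthrough of
  $M_{11}\Delta$ has norm at most $\alpha$, so the loop is well-posed.
  Start it at time $0$ from any state, with $\hat d=0$. Then
  $v=M_{11}\Delta v+r$ for $t\ge0$, where $r\in\ell_2$ is the
  contribution of the initial states. By causality, the norm of $v$ on
  any interval $[0,N]$ is at most $\|r\|_2/(1-\alpha)$. So $v$ and $w$
  are square-summable, and the states of the stable systems $M$ and
  $\Delta$ tend to zero.
\end{proof}

The second fact is a strict form of Yuan's lemma~\cite{yuan90}.

\begin{lemma}
  \label{lem:yuan}
  Let $f$ and $h$ be Hermitian forms on $\C^n$, or quadratic forms on
  $\R^n$. Suppose that $sf+(1-s)h$ is not negative definite for any
  $s\in[0,1]$. Then some $\zeta\ne0$ in that space has $f(\zeta)\ge0$
  and $h(\zeta)\ge0$.
\end{lemma}
\begin{proof}
  Let $E_s$ be the set of unit vectors that maximize $sf+(1-s)h$. The
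  maximum is nonnegative, so $E_s$ is covered by the closed sets
  $\{f\ge0\}$ and $\{h\ge0\}$. Let $I_f$ be the set of $s$ for which
  $E_s$ meets $\{f\ge0\}$, and define $I_h$ likewise. These two sets
  cover $[0,1]$, with $1\in I_f$ and $0\in I_h$. They are closed,
  because the unit sphere is compact and a limit of maximizers is a
  maximizer. Hence some $s$ lies in both.

  For this $s$, both closed sets meet $E_s$. If $E_s$ is connected
  then they intersect in $E_s$. Otherwise, since $E_s$ is the unit
  sphere of an eigenspace, $E_s=\{\zeta,-\zeta\}$. This $\zeta$ works
  because both forms are even.
\end{proof}

The third fact is the usual all-pass interpolation; compare the proof
of Theorem 9.1 in~\cite{zhou96}.

\begin{lemma}
  \label{lem:interp}
  Let $|z_0|=1$, and let $v\in\C^{n_v}$ and $w\in\C^{n_w}$ satisfy
  $|w|\le|v|$. If $z_0=\pm1$, assume that $v$ and $w$ are real. Then
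  $\Delta(z_0)v=w$ for some $\Delta\in\bD$.
\end{lemma}
\begin{proof}
  If $v=0$, take $\Delta=0$. If $v\ne0$ and $z_0=\pm1$, take the
  constant $\Delta=wv^\top/|v|^2$. In the remaining case consider
  $b_a(z):=(1-az)/(z-a)$ for $a\in[-1,1]$. This is a stable all-pass
  system for $|a|<1$, and it reduces to the constants $b_{-1}=1$ and
  $b_1=-1$. As $a$ varies, $b_a(z_0)$ moves continuously along the
  unit circle from $1$ to $-1$. So $\pm b_a(z_0)$ takes every value of
  modulus one. Each $\beta\in\C$ is therefore the value at $z_0$ of a
  stable, real system with gain $|\beta|$ at all frequencies. In the
  product $wv^*/|v|^2$, replace each entry of the column $w$ and of
  the row $v^*$ by such a system. The result has gain $|w|/|v|\le1$ at
  all frequencies and maps $v$ to $w$ at $z_0$.
\end{proof}

\subsection{Optimal Non-Causal Controller}
\label{app:K0}

This appendix confirms, by the standard costate argument, that
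\eqref{eq:Jo} is the cost of the controller $K^o$ of~\cite{liu24}
whenever that controller is defined. It is not used in the proofs
above.

The controller is specified by a matrix $X\succeq0$ and a gain $K_x$
such that $A-B_uK_x$ is Schur and
\begin{align*}
  H&:=D_{eu}^\top D_{eu}+B_u^\top XB_u\succ0,\\
  HK_x&=B_u^\top XA+D_{eu}^\top C_e,\\
  X&=A^\top XA+C_e^\top C_e-K_x^\top HK_x .
\end{align*}
Writing $\eta$ for its backward state, its equations are
\begin{align*}
  r_t:=\eta_{t+1}+XB_dd_t,\qquad
  \eta_t=(A-B_uK_x)^\top r_t,\qquad
  u_t=-K_xx_t-H^{-1}B_u^\top r_t .
\end{align*}
For $d\in\ell_2$ these give $\eta\in\ell_2$ and a trajectory
$(x,u,d)\in\cB$. Put $\lambda_t:=Xx_t+\eta_t$, so that
$\lambda_{t+1}=X(Ax_t+B_uu_t)+r_t$. Then
\begin{align*}
  D_{eu}^\top e_t+B_u^\top\lambda_{t+1}
  &=H(K_xx_t+u_t)+B_u^\top r_t=0,\\
  C_e^\top e_t+A^\top\lambda_{t+1}
  &=Xx_t+K_x^\top H(K_xx_t+u_t)+A^\top r_t=\lambda_t .
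\end{align*}
Any other trajectory with disturbance $d$ differs from this one by
some $(x',u',0)\in\cB$, with error $e'$. The two identities give
$e_t^\top e_t'=\lambda_t^\top x_t'-\lambda_{t+1}^\top x_{t+1}'$, which
sums to zero over $\Z$. Hence
$\|e+e'\|_2^2=\|e\|_2^2+\|e'\|_2^2$, and $K^o$ attains $J^o(d)$.

\end{document}
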